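# Optimal Multiclass Learners under Nasty Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In binary classification, an adversary who inspects the sample and rewrites an $\eta$ fraction of it can force error $\Theta(\eta)$ and, for large samples, no more. Any Empirical Risk Minimization (ERM) rule attains this without knowing $\eta$. We show that both facts fail for multiclass problems, and determine what replaces them. First, a class has a learner whose error degrades gracefully with the noise if and only if its *graph dimension* is finite. For every other class, arbitrarily small noise drives the error of every PAC learner to $1$. Second, when $\eta$ is known, the optimal worst-case error for linear classes of dimension $d$, and for classes of DS dimension $d$, is $\Theta(\min\{1,d\eta+d/m\})$ with $m$ examples. Thus the tolerable noise rate is $\Theta(1/d)$ however large the sample is. For margin classes we also determine the dependence on the number of labels, up to logarithmic factors, using a new compression-based learner. As a consequence, nasty noise is unconditionally harder than malicious noise, by an unbounded factor.

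## 1 Introduction

Learning from adversarially corrupted data is one of the oldest problems in learning theory. Under *malicious noise* (Valiant, 1985; Kearns and Li, 1993), each example is handed to an adversary with probability $\eta$ as it arrives. Under *nasty noise* (Bshouty et al., 2002), the adversary first sees the whole sample and then rewrites an $\eta$ fraction of it. Two questions are basic:

1. Which classes have a learner whose error degrades gracefully with the noise?
2. If the noise rate is known, what is the smallest error that can be guaranteed?

For binary classes, uniform convergence answers both. Every learnable class can be learnt by ERM to error $O(\eta)$, and this is optimal.

Multiclass learning does not rest on uniform convergence (Daniely et al., 2011). In particular, Daniely and Shalev-Shwartz (2014) showed that for linear classes of dimension $d$, a compression scheme based on a minimal-norm vector learns from about $d$ examples. By embedding *Cantor classes* in linear classes, they also showed that an ERM may need $d\log|\mathcal Y|$ examples. Their DS dimension is now known to characterize learnability (Brukhim et al., 2022) and the optimal sample complexity (Pabbaraju, 2026). Noise that is fixed before the sample is drawn can be handled by agnostic learning, which is equivalent to realizable learning (David et al., 2016). For nasty noise, to our knowledge, both questions have remained open beyond the reach of uniform convergence.

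We answer them using the two tools of Daniely and Shalev-Shwartz. Their Cantor classes contain hypotheses that fit the sample and are wrong elsewhere. A good learner avoids these hypotheses, but we show that an adversary can supply evidence for one of them which no learner can recognize as forged. This answers the first question: the relevant parameter is the graph dimension. For the second question, we let many Cantor classes compete on the same instance, and find that the noise is amplified by a factor of $d$. Finally, we make minimal-norm compression robust. For margin classes, the resulting learner is nearly optimal for every sample size and number of labels.

The closest earlier results concern the power of adaptive adversaries. Blanc and Valiant (2025) reduce adaptive adversaries to oblivious ones, at a cost in samples that depends on the domain size. Lechner et al. (2025) separate the two for distribution learning. Asilis et al. (2026) give a class of DS dimension $2$ that cannot be learnt once an adversary doubles the sample with correctly labeled examples, and show that $o(m)$ insertions preserve learnability. Our concern is the error caused by a small constant fraction of corruptions. Hanneke et al. (2022) obtain the rate $\Theta(d\eta)$ for binary classes when the adversary knows the test point. Our adversary does not know it.

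**Basic definitions:** The instance space $\mathcal X$ and the label space $\mathcal Y$ are countable. A distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$ is *realizable* by a class $\mathcal H$ if some $h\in\mathcal H$ has $\mathrm{Err}_{\mathcal D}(h):=\Pr(h(x)\ne y)=0$.

A sample $S\sim\mathcal D^m$ is drawn. An adversary, who knows $\mathcal D$, $S$ and the learner but not the learner's coins, replaces at most $\eta m$ examples by arbitrary ones. The learner $\mathcal A$ receives the resulting sample $T$ and outputs any function $\mathcal X\to\mathcal Y$. We write $\epsilon_{\mathcal A}(m,\eta)$ for the supremum of $\mathbb E\,\mathrm{Err}_{\mathcal D}(\mathcal A(T))$ over realizable distributions and adversaries, and set
$$\epsilon_{\mathcal H}(m,\eta)=\inf_{\mathcal A}\epsilon_{\mathcal A}(m,\eta).$$
In this infimum the learner may depend on $\eta$.

A set $X\subseteq\mathcal X$ is *G-shattered* if there is $f:X\to\mathcal Y$ such that every subset of $X$ equals $\{x\in X:h(x)\ne f(x)\}$ for some $h\in\mathcal H$. The *graph dimension* is the supremum of the sizes of finite G-shattered sets. We write $U(B)$ for the uniform distribution on $B$. All hidden constants are absolute.

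## 2 A learner that beats ERM is fragile

Call a learner *robust* if $\lim_{\eta\to0}\limsup_{m\to\infty}\epsilon_{\mathcal A}(m,\eta)=0$.

**Theorem 1.** *Let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ have graph dimension $G\ge3$, let $\mathcal A$ be any learner, and let $0<\eta\le1$.*

- *Every ERM has error $O(\eta+G\log(2m)/m)$.*
- *If $G<\infty$ and $\epsilon_{\mathcal A}(m,0)\le\eta/16$, then $\epsilon_{\mathcal A}(m,\eta)\ge\min\{\frac18,\frac{G}{128m}\}$.*
- *If $G=\infty$, then $\epsilon_{\mathcal A}(m,\eta)\ge1-2\sqrt{\epsilon_{\mathcal A}(m,0)/\eta}$.*

*In particular, $\mathcal H$ has a robust learner if and only if $G<\infty$.*

The first part is standard. To interpret the others, take a learner whose error on clean data is at most $d/m$. Then $16d$ corrupted examples push its error up to the ERM rate $\Omega(\min\{1,G/m\})$. If $G=\infty$, they push it to at least $1/2$, for every $m\ge16d$.

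The proof is in Appendix D.1, and its idea is as follows. Let the distribution be uniform on a random subset $C$ of a G-shattered set, labeled by $f$. The adversary draws a second set $C'$ from the posterior distribution of $C$. He takes a hypothesis that agrees with $f$ exactly on $C'$, and inserts a few of its examples from outside $C'$. The result is distributed exactly as a clean sample from another realizable distribution. An accurate learner must therefore deviate from $f$ outside $C'$, which is where much of $C$ lies.

## 3 An optimal learner for general classes

A learner that knows $\eta$ can escape Theorem 1 by giving up accuracy on clean data. One way is to vote over disjoint blocks, as in Levine and Feizi (2021) and Hanneke et al. (2022). The argument is known, and we include it for completeness.

**Lemma 2.** *If $\epsilon_{\mathcal A}(m,0)\le a/(m+1)$ for all $m\ge0$, then $\epsilon_{\mathcal H}(m,\eta)\le16a\eta+4a/m$.*

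**Proof.** Let $k=\lfloor\eta m\rfloor$ and $t=4k+1$. Run $\mathcal A$ on $t$ disjoint blocks of size $m'=\lfloor m/t\rfloor$, and predict by plurality. If the vote errs on an example, at least $2k+1$ voters err on it. At least $k+1$ of these were trained on untouched blocks, so they also err when no corruption takes place. By Markov's inequality this has probability at most
$$\frac{t}{k+1}\cdot\frac{a}{m'+1}\le\frac{4at}{m}\le16a\eta+\frac{4a}{m}.\qquad\blacksquare$$

By the results recalled in Appendix B, every class of DS dimension $d\ge1$ therefore has $\epsilon_{\mathcal H}(m,\eta)=O(d\eta+d/m)$. For binary classes the factor $d$ in front of $\eta$ is wasteful. We show next that in general it is necessary.

## 4 Optimal error rates for linear classes

### 4.1 Linear hypothesis classes

We use the classes studied by Daniely and Shalev-Shwartz (2014). Let $\Psi:\mathcal X\times\mathcal Y\to\mathbb R^d$ take finitely many values for each fixed $x$. The *margin* of $w$ on $(x,y)$ is
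$$\min_{y'\ne y}\langle w,\Psi(x,y)-\Psi(x,y')\rangle .$$

A distribution is realizable by the *dimension based* class $\mathcal H_\Psi$ if some $w$ has positive margin on its support. For the *margin based* class $\mathcal H_{\Psi,R}$ we assume $\|\Psi\|\le1$ and allow any finite dimension. A distribution is realizable by $\mathcal H_{\Psi,R}$ if some $w$ with $\|w\|^2\le R$ has margin at least $1$ on its support.

### 4.2 Results

**Theorem 3.** *Let $d\ge5$.*

- *For every $\Psi:\mathcal X\times\mathcal Y\to\mathbb R^d$, $\epsilon_{\mathcal H_\Psi}(m,\eta)\le16d\eta+4d/m$.*
- *There is $\Psi:\mathcal X\times\mathcal Y\to\mathbb R^d$ such that, for all $m$ and $\eta$, $\epsilon_{\mathcal H_\Psi}(m,\eta)=\Omega(\min\{1,d\eta+d/m\})$.*

Thus a noise rate of $1/d$ forces constant error at every sample size. For a given $m$, the lower bound needs only $\log|\mathcal Y|=O(m+\log d)$. Linear classes have DS dimension $O(d)$, so the bound of Section 3 is also tight as a function of the DS dimension (see Appendix B).

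With a fixed number of labels, the error must eventually fall to $O(\eta)$. For margin based classes we describe the whole transition. Let
$$E(\kappa)=\min\left\{1,\ \eta+\frac Rm+\min\left\{R\eta,\ \sqrt{\frac{\eta R\kappa}{m}}\right\}\right\}.$$

**Theorem 4.** *Let $R\ge2$ and $|\mathcal Y|=K$, where $2\le K<\infty$.*

- *For every $\Psi$, $\epsilon_{\mathcal H_{\Psi,R}}(m,\eta)=O(E\log^2(e/E))$, where $E=E(\ln K)$.*
- *There is $\Psi$ such that, for all $m$ and $\eta$, $\epsilon_{\mathcal H_{\Psi,R}}(m,\eta)=\Omega(E(\ln K/\ln R))$.*

For comparison, uniform convergence gives $\tilde O(\eta+R\log K/m)$, and voting gives $O(R\eta+R/m)$. The square-root term is the geometric mean of $\eta$ and $R\ln K/m$, and it can be far below both guarantees. For example, at $m=R/\eta$ the noise is amplified by a factor of about $\min\{R,\sqrt{\log K}\}$.

### 4.3 The compression-based learner

Compression bounds do not apply directly to a corrupted sample, because a single forged example in the compression set can depend on all the other examples. Our learner instead ensures that its weight vectors are *close* to vectors determined by a few clean examples.

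For $I\subseteq[m]$, let $w_I$ be the vector of minimal norm having margin at least $1$ on the examples $T_i$, $i\in I$. Put $q(I)=\|w_I\|^2$, with $q(I)=\infty$ if there is no such vector. For $V\subseteq[m]$, let $\pi_V$ be the distribution on subsets $I\subseteq V$ proportional to $e^{-\lambda q(I)}$.

> **Algorithm 1** (parameters $\lambda$, $n$)
>
> 1. Set $V=\emptyset$.
> 2. While some $i\notin V$ satisfies $\Pr_{I\sim\pi_V}(w_I\text{ has margin}<\frac12\text{ on }T_i)\ge\frac14$, add $i$ to $V$.
> 3. Draw $I_1,\dots,I_n$ independently from $\pi_V$.
> 4. On input $x$, each $w_{I_a}$ votes for a label maximizing $\langle w_{I_a},\Psi(x,y)\rangle$. Predict by plurality.

Suppose $k$ examples are corrupted. One partition function shows both that $|V|=O(\lambda R+k)$ and that deleting the corrupted indices from $I$ moves $w_I$ by at most $k/\lambda$ in expected squared norm. The factor $\log K$ is then paid only on $k/\lambda$, rather than on $R$. Balancing the two costs gives the square root. The algorithm is not computationally efficient.

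### 4.4 Lower bounds

We combine $L$ Cantor classes, which we think of as *rules*. Each rule fires on some instances and proposes its own label. As in Daniely and Shalev-Shwartz (2014), a rule costs two dimensions, or one unit of squared norm, regardless of how many forms it can take.

One rule is absent from the true distribution. The adversary invents a form of it that is silent on the clean sample, and inserts examples supporting it. Every training example now triggers exactly one rule, and all $L$ rules look alike. On a fresh example, however, the forged rule often fires together with a true one, and by symmetry the learner can only guess. So a $1/L$ fraction of corruptions causes constant error. Forging several weaker rules, each needing fewer labels, gives the square-root term. Appendix C contains the construction.

## 5 Nasty noise is harder than malicious noise

Blanc et al. (2026) showed that, for distribution-free learning of Boolean functions, a class that is efficiently learnable under malicious noise is also efficiently learnable under nasty noise of the same rate. For multiclass problems the two models differ even without computational limits.

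In the malicious model each index is marked independently with probability $\eta$. The adversary replaces a marked example without seeing the later clean examples, and the learner receives the examples in order. The following uses the subset enumeration technique of Hopkins et al. (2022).

**Proposition 5.** *If $\epsilon_{\mathcal H}(m,0)\to0$, then a single learner has expected error at most $2\eta+o(1)$ under malicious noise of every fixed rate $\eta<1$.*

**Proof.** Run a learner for clean data on every subset of the first $m_1=\lfloor\sqrt m\rfloor$ examples. Return the candidate that makes the fewest mistakes on the remaining examples.

One subset consists of exactly the unmarked examples among the first $m_1$, and its candidate has expected error $o(1)$. The $2^{m_1}$ candidates are independent of the later clean examples. By Hoeffding's inequality and a union bound, the expected maximal gap between their true errors and their empirical errors on those clean examples is $O(\sqrt{m_1/m})$. Corruption shifts each empirical error by at most the marked fraction, whose mean is $\eta$. ∎

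For the class of Theorem 3 and $\eta=1/d$, the limiting error is therefore at most $2/d$ under malicious noise and $\Omega(1)$ under nasty noise. The adversary behind this gap corrupts random positions. Its only advantage is that it sees the whole sample first.

## A Further directions

Three questions remain. First, the lower bound of Theorem 4 also holds for $\mathcal H_\Psi$, with $d$ in place of $R$ and the same proof, but we do not know whether the square-root term is attainable there. Second, Theorem 3 is a worst-case statement over classes. It would be interesting to characterize $\inf_m\epsilon_{\mathcal H}(m,\eta)$ for each individual class. Third, we do not know whether an efficient algorithm can match Algorithm 1.

## B Background

**Uniform convergence.** The graph dimension $G$ is the VC dimension of the loss class of $\mathcal H$. The relative deviation bound (Vapnik, 1998) therefore gives
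$$\mathbb E\sup_{h\in\mathcal H}\big(\mathrm{Err}_{\mathcal D}(h)-2\,\mathrm{Err}_S(h)\big)=O(G\log(2m)/m),\tag{1}$$
where $\mathrm{Err}_S$ is the empirical error.

**Learning from clean data.** The hypothesis of Lemma 2 holds in the following cases.

- *DS dimension $d\ge1$, with $a=O(d)$.* This follows from the one-inclusion bound of Daniely and Shalev-Shwartz (2014) and the bound of Pabbaraju (2026) on the density of one-inclusion hypergraphs.
- *$\mathcal H_\Psi$, with $a=d$.* The learner of Daniely and Shalev-Shwartz outputs the minimal-norm point in the convex hull of the vectors $\Psi(x_i,y_i)-\Psi(x_i,y)$, $y\ne y_i$. They show that it has positive margin on the sample and is a convex combination of at most $d$ of these vectors. Removing an example that contributes none of the $d$ leaves the output unchanged. Hence there are at most $d$ leave-one-out mistakes among $m+1$ examples.
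- *$\mathcal H_{\Psi,R}$, with $a=4R$.* The multiclass perceptron makes at most $4R$ mistakes (Collins, 2002). Output a random one of its $m+1$ iterates.

**The DS dimension of linear classes.** Break ties between labels with identical feature vectors by a fixed order. Keep only those $w$ that give distinct scores to distinct feature vectors at every $x$. These $w$ are dense, since $\mathcal X$ is countable. They define a class in $\mathcal Y^{\mathcal X}$ that realizes every finitely supported distribution realizable by $\mathcal H_\Psi$, including all those in our lower bounds. The leave-one-out bound above applies to this class after zero vectors are omitted. By Theorem 2 of Daniely and Shalev-Shwartz (2014), its DS dimension is at most $2d$.

## C The multiple-choice classes

Fix integers $L\ge2$, $1\le r\le L/2$ and $b\ge1$. Let $N=4rb$, and let $\mathcal B$ be the family of $b$-element subsets of $[N]$. Put
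$$\mathcal X=\{x_0\}\cup[N]^L,\qquad\mathcal Y=\{*\}\cup([L]\times\mathcal B).$$
The only *candidate* label at $x_0$ is $*$. The candidates at $z\in[N]^L$ are the labels $(j,B)$ with $z_j\in B$.

For $\mathbf B=(B_1,\dots,B_L)\in\mathcal B^L$ and $j\in[L]$, let $P_{\mathbf B,j}$ be the law of $(z,(j,B_j))$, where the coordinates of $z$ are independent, $z_j\sim U(B_j)$, and $z_i\sim U([N]\setminus B_i)$ for $i\ne j$. For $\alpha\in(0,1]$ define
$$P_{\mathbf B}=(1-\alpha)\,\delta_{(x_0,*)}+\frac\alpha L\sum_{j=1}^LP_{\mathbf B,j}.$$
For an $r$-element set $J\subset[L]$, put $\beta=\alpha r/L$ and $F_{\mathbf B,J}=\frac1r\sum_{j\in J}P_{\mathbf B,j}$. Define the distribution $\mathcal D_{\mathbf B,J}$ by
$$P_{\mathbf B}=(1-\beta)\,\mathcal D_{\mathbf B,J}+\beta F_{\mathbf B,J}.\tag{2}$$

**Lemma 6.** *There is $\Psi:\mathcal X\times\mathcal Y\to\mathbb R^{2L+1}$ such that $\mathcal H_\Psi$ realizes all the distributions $\mathcal D_{\mathbf B,J}$. There is also $\Psi'$ such that $\mathcal H_{\Psi',L}$ realizes them all.*

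**Proof.** Choose distinct unit vectors $u_B\in\mathbb R^2$ for $B\in\mathcal B$. Let $\phi(j,B)$ be $u_B$ placed in coordinates $2j-1,2j$, and let $\phi(*)=e_{2L+1}$. Set $\Psi(x,y)=\phi(y)$ if $y$ is a candidate at $x$, and $\Psi(x,y)=0$ otherwise.

Let $A=\{*\}\cup\{(j,B_j):j\notin J\}$ and $w=\sum_{y\in A}\phi(y)$. Then $\langle w,\phi(y)\rangle$ equals $1$ for $y\in A$ and is less than $1$ for $y\notin A$. Each example in the support of $\mathcal D_{\mathbf B,J}$ has exactly one candidate in $A$, namely its label. So $w$ has positive margin.

For $\Psi'$, take the vectors $\phi(y)$ to be orthonormal instead. Then the margin is $1$, and $\|w\|^2=L-r+1\le L$. ∎

**Lemma 7.** *Let $\eta>0$ and $\alpha=\min\{1,\frac{L\eta}{128r},\frac{rb}{m}\}$. Every class $\mathcal H$ that realizes all the distributions $\mathcal D_{\mathbf B,J}$ has $\epsilon_{\mathcal H}(m,\eta)\ge\alpha/128$.*

**Proof.** Choose $\mathbf C\in\mathcal B^L$ and $J$ uniformly and independently, and draw $S\sim\mathcal D_{\mathbf C,J}^m$. We first ignore the adversary's budget. He acts as follows.

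1. Mark each index independently with probability $\beta$.
2. For $i\in J$, let $W_i$ be the set of $i$'th coordinates of the unmarked instances other than $x_0$. Draw $B_i$ uniformly among the members of $\mathcal B$ disjoint from $W_i$, independently for each $i\in J$. (One such member is $C_i$.) For $i\notin J$, set $B_i=C_i$.
3. Replace the marked examples by independent draws from $F_{\mathbf B,J}$.

*The law of the corrupted sample.* Fix $J$ and the marks. The probability of the unmarked examples depends on $(C_i)_{i\in J}$ only through the condition that each $C_i$ is disjoint from $W_i$. So, given these examples and $(C_i)_{i\notin J}$, the tuple $(C_i)_{i\in J}$ is uniform subject to this condition, and $(B_i)_{i\in J}$ is an independent copy of it.

It follows that the unmarked examples have the same joint law with $\mathbf B$ as with $\mathbf C$. That is, $\mathbf B$ is uniform, and given $\mathbf B$ they are independent draws from $\mathcal D_{\mathbf B,J}$. Averaging over the marks and using (2), we get:

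**(a)** $\mathbf B$ is uniform, $T\sim P_{\mathbf B}^m$, and $(\mathbf B,T)$ is independent of $J$.

The marks can be read off from $J$ and the labels in $T$, and the replacements depend on $\mathbf C$ only through $\mathbf B$. Hence also:

**(b)** Given $(J,\mathbf B,T)$, each $C_i$ with $i\in J$ is uniform among the members of $\mathcal B$ disjoint from $W_i$.

*The error.* Call $T$ *good* if it has at most $N/2$ examples with instance other than $x_0$. The expected number of such examples is $\alpha m\le N/4$, so $T$ is good with probability at least $1/2$. Condition on $\mathbf B$, on a good $T$, and on the learner's output $\hat h$. By (a), $J$ is still uniform.

For $i\ne j$, let $X_{ij}=X_{ji}$ be the set of $z$ such that $z_l\in B_l$ exactly when $l\in\{i,j\}$. Sets belonging to different unordered pairs are disjoint, and $|X_{ij}|=b^2(N-b)^{L-2}$. Let $e_{ij}$ be the fraction of $X_{ij}$ on which $\hat h\ne(j,B_j)$. Since $\hat h$ predicts a single label, $e_{ij}+e_{ji}\ge1$.

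Suppose $i\in J$, $j\notin J$ and $z\in X_{ij}$. Then
$$\mathcal D_{\mathbf C,J}\big(z,(j,B_j)\big)\ \ge\ \frac\alpha L\cdot\frac{\mathbf 1[z_l\notin C_l\text{ for all }l\in J]}{b\,(N-b)^{L-1}}.$$
By (b), for $l\in J$ we have $\Pr(z_l\in C_l)\le b/(N-|W_l|)\le1/(2r)$. So the indicator has mean at least $1/2$, and the right-hand side has mean at least
$$\frac{\alpha}{2L}\cdot\frac{b}{(N-b)\,|X_{ij}|}\ \ge\ \frac{\alpha}{8Lr\,|X_{ij}|}.$$
Each ordered pair has $\Pr(i\in J,\,j\notin J)=\frac{r(L-r)}{L(L-1)}$. Hence the conditional expected error on $[N]^L$ is at least
$$\frac{r(L-r)}{L(L-1)}\cdot\frac{\alpha}{8Lr}\sum_{i\ne j}e_{ij}\ \ge\ \frac{\alpha(L-r)}{16L}\ \ge\ \frac\alpha{32}.$$
Unconditionally, it is at least $\alpha/64$.

*The budget.* Let the adversary do nothing if more than $\eta m$ indices are marked. By Markov's inequality this has probability at most $\beta/\eta\le1/128$. The set $[N]^L$ has mass at most $\alpha$ under $\mathcal D_{\mathbf C,J}$, so the expected error on it drops by at most $\alpha/128$. ∎

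We also need two standard binary lower bounds.

**Lemma 8.** *Let $L\ge2$. If $\mathcal H$ realizes every $\pm1$ labeling of $L$ points, then $\epsilon_{\mathcal H}(m,\eta)\ge\max\{\frac\eta8,\frac1{16}\min\{1,\frac Lm\}\}$.*

**Proof.** Label the points uniformly at random. For the first bound, put mass $\eta/2$ on point $2$ and the rest on point $1$. With probability at least $1/2$, the adversary can replace every occurrence of point $2$ by the correctly labeled point $1$. The learner then errs on point $2$ with probability at least $1/2$.

For the second bound, put mass $p=\min\{1/L,1/(2m)\}$ on each of the points $2,\dots,L$, and the rest on point $1$. Each of the former is unseen with probability at least $1/2$, so the expected error is at least $(L-1)p/4$. ∎

The features $\Psi(i,\pm1)=\pm e_i$ realize these labelings in dimension $L$, with $\|w\|^2=L$.

All the constructions above can be combined in a single class. Take the disjoint union of their instance spaces, identify each label set with a subset of $\mathcal Y$, and give the remaining labels zero features. The correct label always has score $1$, so realizability is preserved. The parts can share their coordinates, because each hard distribution lives in one part.

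## D Proofs

### D.1 Proof of Theorem 1

An ERM makes at most $\eta m$ mistakes on $T$, since the target does. It therefore makes at most $2\eta m$ mistakes on $S$, and the first part follows from (1).

For the other parts, let $\{0,1,\dots,N\}$ be G-shattered with witness $f$. For $B\subseteq[N]$, let $h_B\in\mathcal H$ differ from $f$, within this set, exactly on $B$. Fix an integer $1\le c<N$, and numbers $\alpha\in(0,1]$ and $\beta\in(0,1)$. For a $c$-element set $C\subset[N]$, let $\mu_C=(1-\alpha)\delta_0+\alpha U(C)$. Choose $C$ uniformly, draw the instances from $\mu_C$, and label them by $h_\emptyset$.

The adversary marks each index independently with probability $\beta$. Let $W$ be the set of points of $[N]$ that occur at unmarked indices. He draws $C'$ uniformly among the $c$-element sets containing $W$, and puts $B=[N]\setminus C'$. He replaces each marked example by an independent $(x,h_B(x))$ with $x\sim U(B)$. Let $\hat h$ be the learner's output on the resulting sample $T$, and let $\varphi$ be the fraction of $B$ on which $\hat h\ne f$.

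Given the unmarked examples, $C$ is uniform among the $c$-element sets containing $W$, and $C'$ is an independent copy of it. Consequently, given $C'$, the sample $T$ consists of independent draws from $(1-\beta)\mu_{C'}+\beta U(B)$, labeled by $h_B$. This is a clean realizable sample, so
$$\epsilon_{\mathcal A}(m,0)\ge\beta\,\mathbb E(1-\varphi).$$

On the other hand, the pair $(C',T)$ determines the marks. Given this pair, each point of $B$ belongs to $C$ with probability $\frac{c-|W|}{N-|W|}\ge\frac{c-|W|}{N}$. So the conditional expected error under the true distribution is at least
$$\alpha\Big(1-\frac cN\Big)\,\varphi\,\Big(1-\frac{|W|}c\Big).$$
We have $\mathbb E|W|\le\alpha m$. The adversary gives up if more than $\eta m$ indices are marked, which has probability at most $\beta/\eta$. Altogether,
$$\epsilon_{\mathcal A}(m,\eta)\ \ge\ \alpha\Big(1-\frac cN\Big)\Big(1-\frac{\epsilon_{\mathcal A}(m,0)}\beta-\frac\beta\eta-\frac{\alpha m}c\Big).\tag{3}$$

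For the second part take $c=\lfloor(G-1)/2\rfloor\ge G/4$, $N=2c$, $\beta=\eta/4$ and $\alpha=\min\{1,c/(4m)\}$. Then the right-hand side of (3) is at least $\alpha/8$.

For the third part we may assume $\epsilon_{\mathcal A}(m,0)<\eta/4$. Take $\alpha=1$, let $c$ and $N/c$ tend to infinity, and let $\beta$ tend to $\sqrt{\eta\,\epsilon_{\mathcal A}(m,0)}$.

Finally, a robust learner has $\epsilon_{\mathcal A}(m,0)\to0$. If $G=\infty$, the third part then gives $\epsilon_{\mathcal A}(m,\eta)\to1$ for every $\eta>0$, a contradiction. ∎

### D.2 Proof of Theorem 3

The first part is Lemma 2 with $a=d$.

For the second part, let $L=\lfloor(d-1)/2\rfloor\ge d/3$. Combine the construction of Lemma 8 with those of Lemma 6 for $r=1$ and all $b\ge1$. Lemma 7 with $b=m$ gives the bound $\Omega(\min\{1,d\eta\})$, and Lemma 8 gives $\Omega(\min\{1,d/m\})$. The part with $b=m$ has $1+L\binom{4m}{m}$ labels. ∎

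### D.3 Proof of the first part of Theorem 4

Lemma 2 with $a=4R$ gives error $O(R\eta+R/m)$. It remains to attain error $O(\varepsilon\log^2(1/\varepsilon))$, where
$$\varepsilon=\eta+\frac Rm+\sqrt{\frac{\eta R\ln K}m}.$$
We may assume $\varepsilon\le1/544$, since otherwise the trivial bound $1$ is $O(\varepsilon)$. Run Algorithm 1 with
$$\lambda=16\varepsilon m/R\ge16,\qquad n=\lceil8\ln(1/\varepsilon)\rceil .$$
Let $F$ be the set of corrupted indices, so that $|F|\le\eta m$.

If $I'\subseteq I$ and $q(I)<\infty$, then $w_{I'}$ is the projection of the origin onto a closed convex set containing $w_I$. Hence
$$\|w_I-w_{I'}\|^2\le q(I)-q(I').\tag{4}$$

**Claim 1.** *At termination, $|V|\le s:=272\,\varepsilon m$, and*
$$\mathbb E_{I\sim\pi_V}\|w_I-w_{I\setminus F}\|^2\le\frac{\eta R}{16\varepsilon}.$$

**Proof.** Let $Z(V)=2^{-|V|}\sum_{I\subseteq V}e^{-\lambda q(I)}$, so $Z(\emptyset)=1$. For $i\notin V$,
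$$\frac{Z(V\cup\{i\})}{Z(V)}=\frac12+\frac12\,\mathbb E_{I\sim\pi_V}e^{-\lambda(q(I\cup\{i\})-q(I))}.$$
The margin is a $2$-Lipschitz function of $w$. So if $w_I$ has margin below $1/2$ on $T_i$, then (4) gives $q(I\cup\{i\})-q(I)\ge1/16$. Each step of the loop therefore multiplies $Z$ by at most $\frac12+\frac12(\frac34+\frac1{4e})\le e^{-1/16}$.

A uniformly random subset of $V$ avoids $F$ with probability at least $2^{-|F|}$, and every set avoiding $F$ has $q\le R$. Thus
$$Z(V)\ge2^{-|F|}Z(V\setminus F)\ge2^{-|F|}e^{-\lambda R}.\tag{5}$$
It follows that $|V|\le16(\lambda R+|F|)\le272\,\varepsilon m$.

The first inequality in (5) also gives
$$\mathbb E_{I\sim\pi_V}e^{\lambda(q(I)-q(I\setminus F))}\le\frac{Z(V\setminus F)}{Z(V)}\le2^{|F|}.$$
By Jensen's inequality and (4), the expected squared distance is at most $|F|/\lambda\le\eta R/(16\varepsilon)$. ∎

We now combine a compression argument with Gaussian perturbation, as used in PAC-Bayesian margin bounds (McAllester, 2007).

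For a tuple $\mathbf w=(w_1,\dots,w_n)$ and an example $t$, let $\ell(\mathbf w,t)=1$ if at least half of the $w_a$ have margin at most $1/4$ on $t$, and let $\ell(\mathbf w,t)=0$ otherwise. Put $\bar\ell(\mathbf w)=\mathbb E_{t\sim\mathcal D}\,\ell(\mathbf w,t)$. Let $Q$ be the Gaussian distribution with mean $(w_{I_1},\dots,w_{I_n})$ and covariance $\sigma^2$ times the identity, where $\sigma^{-2}=128\ln(2nK/\varepsilon)$. Let $\hat h$ be the output of the algorithm.

**Claim 2.** *We have $\mathrm{Err}_{\mathcal D}(\hat h)\le2\,\mathbb E_{\mathbf w\sim Q}\bar\ell(\mathbf w)$ and $\mathbb E\sum_{i=1}^m\mathbb E_{\mathbf w\sim Q}\,\ell(\mathbf w,S_i)\le275\,\varepsilon m$.*

**Proof.** Fix an example. By the Gaussian tail bound, with probability at least $1-2nKe^{-1/(128\sigma^2)}=1-\varepsilon$, the perturbation changes each of the $nK$ scores by less than $1/8$. It then changes each margin by less than $1/4$.

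If $\hat h$ errs on the example, at least half of the voters have margin at most $0$. So $\ell=1$ with probability at least $1-\varepsilon\ge1/2$. This proves the first inequality.

Now let $i\notin V\cup F$, so that $S_i=T_i$. By the stopping rule, each voter has margin below $1/2$ on $S_i$ with probability less than $1/4$. By Hoeffding's inequality, this happens to at least half of the voters with probability at most $e^{-n/8}\le\varepsilon$. Hence such an index contributes at most $2\varepsilon$ to the sum. There are at most $s+|F|\le273\,\varepsilon m$ other indices. ∎

A *description* is a tuple $\tau=(V',I'_1,\dots,I'_n)$ with $I'_a\subseteq V'\subseteq[m]$ and $|V'|\le s$. Since $1\le s\le m/2$, the number $M$ of descriptions satisfies
$$\ln M\le s\ln(em/s)+sn=O(\varepsilon m\log(1/\varepsilon)).$$
Let $P_\tau$ be the Gaussian with the same covariance as $Q$, centered at the minimal-norm vectors of the index sets $I'_1,\dots,I'_n$, computed from the *clean* sample $S$. Define
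$$\Xi=\frac1M\sum_\tau\mathbb E_{\mathbf w\sim P_\tau}\exp\Big(\sum_{i\notin V'}\big(\tfrac12\bar\ell(\mathbf w)-\ell(\mathbf w,S_i)\big)\Big).$$
The distribution $P_\tau$ depends only on the examples indexed by $V'$. For fixed $\mathbf w$,
$$\mathbb E\,e^{-\ell(\mathbf w,S_i)}=1-(1-1/e)\,\bar\ell(\mathbf w)\le e^{-\bar\ell(\mathbf w)/2}.$$
Therefore $\mathbb E\,\Xi\le1$, and so $\mathbb E\ln\Xi\le0$.

Take $\tau=(V\setminus F,\,I_1\setminus F,\dots,I_n\setminus F)$. Since $S$ and $T$ agree outside $F$, the distribution $P_\tau$ is centered at $(w_{I_a\setminus F})_{a\le n}$. The change-of-measure inequality $\mathbb E_Qg\le\mathrm{KL}(Q\|P)+\ln\mathbb E_Pe^g$, together with $|V|\le m/2$, gives
$$\frac m4\,\mathbb E_Q\bar\ell\ \le\ \sum_{i=1}^m\mathbb E_Q\,\ell(\mathbf w,S_i)+\mathrm{KL}(Q\|P_\tau)+\ln M+\ln\Xi.\tag{6}$$
By Claim 1,
$$\mathbb E\,\mathrm{KL}(Q\|P_\tau)\ \le\ \frac{n}{2\sigma^2}\cdot\frac{\eta R}{16\varepsilon}\ =\ \frac{4n\eta R\ln(2nK/\varepsilon)}{\varepsilon}.$$
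Both $\eta R$ and $\eta R\ln K$ are at most $\varepsilon^2m$, so this is $O(\varepsilon m\log^2(1/\varepsilon))$. Taking expectations in (6) and applying Claim 2 yields $\mathbb E\,\mathrm{Err}_{\mathcal D}(\hat h)=O(\varepsilon\log^2(1/\varepsilon))$. ∎

### D.4 Proof of the second part of Theorem 4

Let $L=\lfloor R\rfloor$. Lemma 8 gives the bound $\Omega(\min\{1,\eta+R/m\})$. If $K<(6L)^2$, then $\ln K/\ln R=O(1)$, so the square-root term is $O(\eta+R/m)$ and we are done.

Otherwise let $b=\lfloor\ln K/\ln(6L)\rfloor-1$. Then $b\ge1$ and $b=\Omega(\ln K/\ln R)$. For every $1\le r\le L/2$, the construction of Appendix C has
$$1+L\binom{4rb}b\le1+L(4er)^b\le(6L)^{b+1}\le K$$
labels. Combine these constructions, using the features $\Psi'$ of Lemma 6, with that of Lemma 8. By Lemma 7, for each such $r$ the error is $\Omega(\min\{1,L\eta/r,rb/m\})$. Put $r_0=\sqrt{L\eta m/b}$.

- If $r_0<1$, then $L\eta<b/m$, and $r=1$ gives $\Omega(\min\{1,L\eta\})$.
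- If $1\le r_0\le L/2$, then $r=\lfloor r_0\rfloor$ gives $\Omega(\min\{1,\sqrt{L\eta b/m}\})$.
- If $r_0>L/2$, then $\sqrt{L\eta b/m}=L\eta/r_0<2\eta$, and Lemma 8 suffices.

In each case, together with Lemma 8, the error is $\Omega(E(\ln K/\ln R))$. ∎
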